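\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\begin{document}

\title{Exact Linear Convergence Rates of the Nonconvex Proximal Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Linear Rates of Nonconvex PIAG}
\institute{}
\maketitle

\begin{abstract}
Peng, Zhang and Zhang proved that the proximal incremental aggregated gradient (PIAG) method converges linearly on nonconvex problems satisfying an error bound, and left the tight rate open. We determine this rate for small stepsizes. If the objective is $l$-weakly convex and the subdifferential error bound holds with constant $\kappa$, the worst-case R-linear factor of the iterates at stepsize $\alpha$ is $1-\gamma\alpha+o(\alpha)$, where $2\gamma^2+l\gamma=\kappa^{-2}$. The lower bound comes from a spiral construction. For stepsizes up to roughly the reciprocal of the Lipschitz constant times the delay, we also find the exact worst-case factor in terms of the local Polyak--{\L}ojasiewicz constant. It is the root of an explicit equation involving the delays, and it gives the exact leading term of the rate as $\kappa\to\infty$ when $l>0$.
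\end{abstract}

\section{Introduction}
Many large problems in learning and distributed computation take the form
\begin{align}\label{model}
\min_{x\in\mathbb{R}^d}F(x):=\sum_{i=1}^N f_i(x)+h(x),
\end{align}
where each $f_i$ is smooth but need not be convex, and $h$ is convex. The proximal incremental aggregated gradient (PIAG) method avoids evaluating all $N$ gradients in every iteration by reusing old ones:
\begin{align}\label{piag}
g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k).
\end{align}
The delays $\tau_k^i$ are arbitrary integers between $0$ and a bound $\tau$. We write $L$ for the sum of the Lipschitz constants of the $\nabla f_i$.

For convex components, linear rates were obtained under strong convexity in \cite{AFJ,VGO} and under quadratic growth in \cite{Zhang,FJ}. The complexity bounds of \cite{VGO,FJ} are linear in $\tau$ and in the condition number.

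For nonconvex components, Tseng and Yun \cite{TY} proved linear convergence under an error bound of Luo--Tseng type \cite{LT}, and Sun et al.\ \cite{SSLL} studied convergence for $\alpha<2/((2\tau+1)L)$. Our starting point is the theorem of Peng, Zhang and Zhang \cite{PZZ}. Under a proximal error bound with constant $c_0$, their argument contracts the objective gap by $(1+\alpha^2L^2/c_0^2)^{-1}$ per iteration, for stepsizes of order at most $1/(L\tau^2)$. They point out that this is not tight even for $\tau=0$, and leave the matter open. Wu et al.\ \cite{WMFJ} later obtained an exponent linear in the stepsize under a global proximal Polyak--{\L}ojasiewicz (PL) inequality with constant $\mu$. Their exponent for the objective gap is at most $\alpha\mu/2$ per iteration.

More is known without delays. Error bounds imply PL inequalities \cite{LP,LDZ}, and rates under a PL inequality were computed for the proximal point method in \cite{CCSW} and for the proximal gradient method in \cite{KJH,Exact}. Near local minimizers of $C^2$ functions the asymptotic rates are those of quadratics \cite{RB,KK}. We shall see that neither the usual passage from the error bound to the PL inequality nor the quadratic model gives the true rate for \eqref{model}.

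\paragraph{Main contribution.} We work under assumptions implied by those of \cite{PZZ}, with error bound constant $\kappa=c_0/L$ and weak convexity constant $l$. Let $R(\alpha)$ be the worst-case R-linear factor of the iterates.

First, we find the exact effect of the delays (Theorem \ref{thm1}). If a PL inequality with constant $\mu$ holds at the limit point and $\alpha\le1/((L+\mu)\tau+L+l)$, then the iterates converge as $O(q^k)$ and the values as $O(q^{2k})$, where $q\in(0,1)$ solves
\[
(1+\alpha(L+\mu))\,q^{\tau+1}=q^\tau+\alpha L .
\]
This factor is attained. For small $\alpha$ its exponent is four times the one in \cite{WMFJ}. We claim no novelty for the case $\tau=0$ of this statement, for which see \cite{Exact}. As a consequence, for fixed $l>0$ and $\alpha^2L^2(\tau+1)^2+\alpha l<1$,
\[
1-R(\alpha)\sim\frac{\alpha}{(1+\alpha L(\tau+1))\,l\kappa^2}\qquad(\kappa\to\infty).
\]

Second, we find the tight rate for small stepsizes, which is the regime of \cite{PZZ} (Theorem \ref{thm2}). For all $L$, $l$, $\kappa$ and $\tau$,
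\[
\lim_{\alpha\downarrow0}\frac{1-R(\alpha)}{\alpha}=\frac{\sqrt{l^2+8/\kappa^2}-l}{4}.
\]
To our knowledge, both the upper and the lower bound are new even for convex problems without delays, where the limit is $1/(\sqrt2\kappa)$. Corollary \ref{cor} transfers the result to the precise problem class of \cite{PZZ}.

Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 lists what remains open.

\section{Notations \& Assumptions}
We use the Euclidean norm and put $\prox_{h}(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$. Let $f=\sum_if_i$ and $\partial F=\nabla f+\partial h$. The stationary set $\mathcal X=\{x:0\in\partial F(x)\}$ is closed. We take $x_0\in\dom h$ and $x_k=x_0$ for $k<0$. Our assumptions are the following.
\begin{enumerate}
\item[A0.] $\inf F>-\infty$.
\item[A1.] Each $\nabla f_i$ is $L_i$-Lipschitz, and $L=\sum_iL_i>0$. The number $l\in[0,L]$ is such that $F+\frac l2\|\cdot\|^2$ is convex.
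\item[A2.] $h$ is proper, closed and convex.
\item[A3.] There are integers $\tau_i$ with $0\le\tau_k^i\le\tau_i$ for all $k$. We put $\tau=\max_i\tau_i$.
\item[A4.] (\textbf{Error bound}) There are $\kappa,\epsilon>0$ such that $\dist(x,\mathcal X)\le\kappa\|\xi\|$ whenever $F(x)\le F(x_0)$, $\xi\in\partial F(x)$ and $\|\xi\|<\epsilon$.
\item[A5.] There is $\delta>0$ such that $F(x)=F(y)$ for all $x,y\in\mathcal X$ with $\|x-y\|<\delta$.
\end{enumerate}
The choice $l=L$ is always possible. By A1,
\begin{align}\label{weak}
F(z)\ge F(x)+\langle\xi,z-x\rangle-\frac l2\|z-x\|^2,\qquad\xi\in\partial F(x).
\end{align}

In \cite{PZZ}, each $f_i$ is a convex function minus an $l_i$-smooth convex function, so A1 holds with $l=\sum_il_i$. The error bound used there is
\begin{align}\label{peb}
\dist(x,\mathcal X)\le c_0\|x-x^+\|,\qquad x^+=\prox_{h/L}(x-\nabla f(x)/L),
\end{align}
on sublevel sets and for small $\|x-x^+\|$. Nonexpansiveness of the proximal map gives $\|x-x^+\|\le\|\xi\|/L$ for $\xi\in\partial F(x)$, so \eqref{peb} implies A4 with $\kappa=c_0/L$. Conversely, $L(x-x^+)+\nabla f(x^+)-\nabla f(x)\in\partial F(x^+)$. Hence, if the inequality in A4 holds for all $x$ and $\xi\in\partial F(x)$, and $\nabla f$ is $L_f$-Lipschitz, then
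\begin{align}\label{converse}
\text{\eqref{peb} holds with } c_0=1+\kappa(L+L_f).
\end{align}

The delays enter through the quantities
\[
m_j=\sum_{i:\,\tau_i\ge j}L_i,\qquad\Lambda(p)=\sum_{j=0}^\tau m_jp^{-j},\qquad\beta(p)=\frac1\alpha+\frac L2-\Lambda(p),
\]
where $0<p\le1$. Note that $m_0=L$ and $\Lambda(1)=\sum_iL_i(\tau_i+1)$. The condition $\beta(1)>0$ means $\alpha<2/\sum_iL_i(2\tau_i+1)$. Along the iteration we write
\[
w_k=x_k-x_{k+1},\qquad e_k=\nabla f(x_{k+1})-g_k,\qquad\xi_{k+1}=\frac{w_k}{\alpha}+e_k .
\]
Since $w_k/\alpha-g_k\in\partial h(x_{k+1})$, we have
\begin{align}\label{basic}
\xi_{k+1}\in\partial F(x_{k+1}),\qquad\|e_k\|\le\sum_{j=0}^\tau m_j\|w_{k-j}\|.
\end{align}
Finally, we define positive numbers $\mu_0<\gamma<\lambda$ by
\begin{align}\label{three}
\mu_0=\frac1{2\kappa+l\kappa^2},\qquad2\gamma^2+l\gamma=\frac1{\kappa^2},\qquad\lambda^2+l\lambda=\frac1{\kappa^2}.
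\end{align}

\section{Convergence Analysis}
The values $F(x_k)$ need not decrease. The first lemma shows that a one-sided bound on them nevertheless controls the iterates, with no loss in the rate.

\begin{lemma}\label{lem1}
Assume A0--A3 and $\beta(1)>0$.
\begin{enumerate}
\item[(i)] We have $F(x_k)\le F(x_0)$, the limit $F^*=\lim F(x_k)$ exists, and $T_k:=\sum_{n\ge k}\|w_n\|^2$ is finite. With $\Phi_k=F(x_k)-F^*$, for $k\ge0$ and $p\in(0,1]$,
\begin{align}\label{tail}
\Big(\beta(p)+\frac12\sum_{j=1}^\tau m_jp^{-j}\Big)T_k\le\Phi_k+\frac12\sum_{j=1}^\tau m_jp^jT_{k-j}.
\end{align}
\item[(ii)] Let $p<1$ and $\beta(p)>0$, and suppose that $\Phi_k\le Cp^{2k}$ for some $C\ge0$ and all $k\ge0$. Then $x_k$ has a limit $x^*$, and $\|x_k-x^*\|=O(p^k)$, $|\Phi_k|=O(p^{2k})$.
\end{enumerate}
\end{lemma}
\textit{Proof.} The subgradient inequality for $h$ at $x_{k+1}$ and the smoothness of $f$ give
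\[
F(x_{k+1})\le F(x_k)-\Big(\frac1\alpha-\frac L2\Big)\|w_k\|^2+\langle g_k-\nabla f(x_k),w_k\rangle .
\]
The last term is at most
\[
\sum_{j=1}^\tau m_j\|w_{k-j}\|\|w_k\|\le\frac12\sum_{j=1}^\tau m_j\big(p^{-j}\|w_k\|^2+p^j\|w_{k-j}\|^2\big).
\]
Summing from $0$ to $n$ with $p=1$ yields $F(x_{n+1})+\beta(1)\sum_{k\le n}\|w_k\|^2\le F(x_0)$, so $T_0<\infty$. The increases of $F(x_k)$ are therefore summable, and $F(x_k)$ converges by A0. Summing from $k$ to $\infty$ gives \eqref{tail}.

For (ii), let $M_n=\max_{-\tau\le k\le n}p^{-2k}T_k$. If the maximum is attained at some $k<0$, then $M_n\le T_0$. Otherwise \eqref{tail} at a maximizing index gives $\beta(p)M_n\le C$. Hence $T_k=O(p^{2k})$ and $\|w_k\|=O(p^k)$, which proves the claim on the iterates. The lower bound on $\Phi_k$ follows from \eqref{tail}. \qed

The next lemma is essentially known; compare \cite{TY,PZZ} for the convergence and \cite{LP,LDZ} for the PL inequality. We prove it in the form we need. Say that \emph{PL$(\mu)$ holds at $x^*$} if, for some $\epsilon'>0$,
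\begin{align}\label{pl}
\|\xi\|^2\ge2\mu\,(F(x)-F(x^*))
\end{align}
whenever $\|x-x^*\|<\epsilon'$, $F(x)\le F(x_0)$, $\xi\in\partial F(x)$ and $\|\xi\|<\epsilon'$. Put $r_k=\dist(x_k,\mathcal X)$, and let $\bar x_k$ be a point of $\mathcal X$ nearest to $x_k$.

\begin{lemma}\label{lem2}
Assume A0--A5 and $\beta(1)>0$. Then $\xi_k\to0$, and for all large $k$ we have $r_k\le\kappa\|\xi_k\|$ and $F(\bar x_k)=F^*$. The iterates converge R-linearly to a point $x^*\in\mathcal X$ with $F(x^*)=F^*$, and PL$(\mu_0)$ holds at $x^*$.
\end{lemma}
\textit{Proof.} By \eqref{basic}, $\|\xi_k\|^2\le C(T_{k-\tau-1}-T_k)\to0$ for a constant $C$. So A4 applies for large $k$, and $r_k\to0$. Then $\|\bar x_{k+1}-\bar x_k\|\to0$, and $F(\bar x_k)$ is eventually constant by A5. Applying \eqref{weak} at $\bar x_k$ and at $x_k$ gives
\begin{align}\label{gap}
-\frac l2r_k^2\le F(x_k)-F(\bar x_k)\le\|\xi_k\|r_k+\frac l2r_k^2\le\frac{\|\xi_k\|^2}{2\mu_0}.
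\end{align}
Thus the constant is $F^*$. Now \eqref{tail} with $p=1$ gives $T_k\le C'(T_{k-\tau-1}-T_k)$ for large $k$. Hence $T_k$ decays geometrically, and $x_k$ converges R-linearly to some $x^*\in\mathcal X$. By A5, $F(x^*)=F^*$.

If $\|x-x^*\|<\delta/2$, a point of $\mathcal X$ nearest to $x$ is at distance less than $\delta$ from $x^*$, so its value is $F^*$. The upper bound in \eqref{gap}, with $x$ in place of $x_k$, proves PL$(\mu_0)$. \qed

For fixed $L_i,\tau_i,l,\kappa$, and for $\alpha$ with $\beta(1)>0$, we can now define
\[
R(\alpha)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.
\]
The supremum runs over all dimensions, problems, starting points and delays satisfying A0--A5 with these constants.

To keep the constants exact, we estimate $e_k$ only after a weighted summation. This device is in the spirit of the sequence lemmas of \cite{AFJ,FJ} and the weighted quadratic constraints of \cite{LRP}.

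\begin{lemma}\label{lem3}
Assume A1--A3. Let $p\in(0,1]$ and $\sigma_k=\Lambda(p)^2\|w_k\|^2-\|e_k\|^2$. Suppose that a real sequence satisfies $U_{k+1}\le p^2U_k-\eta\sigma_k$ for all $k\ge K$, where $\eta\ge0$. Then $U_k\le Cp^{2k}$ for some $C$ and all $k\ge0$. If $K=0$, one can take $C=U_0$.
\end{lemma}
\textit{Proof.} By \eqref{basic} and the Cauchy--Schwarz inequality,
\[
\|e_k\|^2\le\Lambda(p)\sum_{j=0}^\tau m_jp^j\|w_{k-j}\|^2 .
\]
As $w_k=0$ for $k<0$, it follows that $\sum_{k=0}^np^{-2k}\sigma_k\ge0$ for every $n$. Therefore, for $n\ge K$,
\[
p^{-2n-2}U_{n+1}-p^{-2K}U_K\le-\eta\sum_{k=K}^np^{-2k-2}\sigma_k\le\eta\sum_{k=0}^{K-1}p^{-2k-2}\sigma_k .
\]
The right side does not depend on $n$ and vanishes if $K=0$. \qed

The following estimate for the Moreau envelope, together with its proof, is due to Chen, Chewi, Salim and Wibisono \cite[Appendix B.2]{CCSW}. We record a local version, in which $F(x)-F^*$ may be negative.

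\begin{lemma}\label{lem4}
Assume A1 and A2. Let $x\in\dom F$, $F^*\in\mathbb R$, $\mu,t>0$ and $tl<1$. For $0<s\le t$ put $z_s=\prox_{sF}(x)$ and $\zeta_s=(x-z_s)/s\in\partial F(z_s)$. If $\|\zeta_s\|^2\ge2\mu(F(z_s)-F^*)$ for all these $s$, then
\[
E(t):=\min_z\Big\{F(z)-F^*+\frac{\|z-x\|^2}{2t}\Big\}\le\frac{F(x)-F^*}{1+\mu t}.
\]
\end{lemma}
\textit{Proof.} The minimized function is strongly convex, so $z_s$ is continuous in $s$. Testing the problems for two nearby values of $s$ with each other's minimizers gives $E'(s)=-\frac12\|\zeta_s\|^2$. Also
\[
E(s)=F(z_s)-F^*+\frac s2\|\zeta_s\|^2\le\frac{1+\mu s}{2\mu}\|\zeta_s\|^2 .
\]
Hence $(1+\mu s)E(s)$ is nonincreasing. Use $E(s)\le F(x)-F^*$ and let $s\downarrow0$. \qed

For $\mu>0$, let $q(\mu)$ be the solution $q\in(0,1)$ of
\begin{align}\label{char}
(1+\alpha(L+\mu))\,q=1+\alpha\sum_{i=1}^NL_iq^{-\tau_i}.
\end{align}
It exists, is unique and decreases with $\mu$, because the left side minus the right side increases in $q$ and $\mu$, is negative near $q=0$, and equals $\alpha\mu$ at $q=1$. Since $(1-q)\Lambda(q)=\sum_iL_i(q^{-\tau_i}-q)$, equation \eqref{char} is equivalent to
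\begin{align}\label{time}
\frac1q=1+\mu t,\qquad t=\frac{\alpha}{1+\alpha\Lambda(q)} .
\end{align}
Our stepsize condition is
\begin{align}\label{step}
\alpha^2\Lambda(q(\mu))^2+\alpha l\le1 .
\end{align}
It implies $\beta(1)\ge\beta(q)>0$, and it holds whenever
\begin{align}\label{simple}
\alpha\le\frac1{(L+\mu)\tau+L+l}.
\end{align}
Indeed, \eqref{simple} gives $\alpha L(\tau+1)\le(1-\alpha l)(1-\alpha\mu\tau)$, while $q^{-\tau}\le(1+\alpha\mu)^\tau\le(1-\alpha\mu\tau)^{-1}$. Hence $\alpha\Lambda(q)\le1-\alpha l$.

\begin{theorem}\label{thm1}
Let $\mu>0$ and $q=q(\mu)$.
\begin{enumerate}
\item[(i)] Assume A0--A5 and \eqref{step}, and let PL$(\mu)$ hold at the limit $x^*$, as it always does for $\mu=\mu_0$. Then
\[
\|x_k-x^*\|=O(q^k),\qquad|F(x_k)-F(x^*)|=O(q^{2k}).
\]
\item[(ii)] Assume A0--A3 and \eqref{step}, and let $\|\xi\|^2\ge2\mu(F(x)-\inf F)$ for all $x$ and $\xi\in\partial F(x)$. Then $F(x_k)-\inf F\le q^{2k}(F(x_0)-\inf F)$ for all $k\ge0$.
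\item[(iii)] For every choice of $\alpha,\mu,L_i,\tau_i$, there is an instance with $F(x)=\mu x^2/2$ on $\mathbb R$ such that $q^{k+\tau}\le x_k\le q^k$. Thus $q$ cannot be decreased in (i) or (ii).
\item[(iv)] If \eqref{step} holds for $\mu_0$, then $q(\lambda)\le R(\alpha)\le q(\mu_0)$. These bounds satisfy
\begin{align}\label{ratio}
\frac{q(\lambda)^{-1}-1}{q(\mu_0)^{-1}-1}\le\frac\lambda{\mu_0}\le\min\Big\{2,\ 1+\frac2{l\kappa}\Big\}.
\end{align}
\end{enumerate}
\end{theorem}
\textit{Proof.} (i) Write $\Lambda=\Lambda(q)$ and take $t$ from \eqref{time}, so that $1/t=1/\alpha+\Lambda>l$. We apply Lemma \ref{lem4} at $x=x_k$. Using \eqref{weak} twice gives
\[
\langle\xi_k-\zeta_s,x_k-z_s\rangle\ge-l\|x_k-z_s\|^2,
\]
and so $\|\zeta_s\|\le\|\xi_k\|/(1-tl)$. Thus $\zeta_s\to0$ and $z_s\to x^*$ as $k\to\infty$, uniformly in $s\le t$. Moreover $F(z_s)\le F(x_k)\le F(x_0)$. For large $k$ the hypothesis of the lemma therefore holds, and $E(t)\le q\Phi_k$.

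To bound $E(t)$ from below, abbreviate $w=w_k$, $e=e_k$, $\xi=\xi_{k+1}$, and put
\[
b=\frac wt-\xi=\Lambda w-e .
\]
Substituting $z=x_{k+1}+y$ and using \eqref{weak} at $x_{k+1}$, we obtain
\begin{align*}
E(t)&\ge\Phi_{k+1}+\min_y\Big\{\langle\xi,y\rangle-\frac l2\|y\|^2+\frac{\|y-w\|^2}{2t}\Big\}\\
&=\Phi_{k+1}+\frac{\|w\|^2}{2t}-\frac{\|b\|^2}{2(1/t-l)} .
\end{align*}
Let $\sigma_k=\Lambda^2\|w\|^2-\|e\|^2$. The two expressions for $b$ give
\[
\frac{\|w\|^2}{2t}=\frac t2\|\xi\|^2+\langle w,b\rangle-\frac t2\|b\|^2,\qquad\langle w,b\rangle=\frac{\sigma_k+\|b\|^2}{2\Lambda}.
\]
Consequently
\[
q\Phi_k\ge\Phi_{k+1}+\frac t2\|\xi\|^2+\frac{\sigma_k}{2\Lambda}+\frac12\Big(\frac1\Lambda-t-\frac1{1/t-l}\Big)\|b\|^2 .
\]
The last bracket equals $(\Lambda+\alpha\Lambda^2)^{-1}-(\Lambda+1/\alpha-l)^{-1}$, which is nonnegative by \eqref{step}. For large $k$, \eqref{pl} gives $\Phi_{k+1}+\frac t2\|\xi\|^2\ge(1+\mu t)\Phi_{k+1}=\Phi_{k+1}/q$. Hence
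\begin{align}\label{key}
\Phi_{k+1}\le q^2\Phi_k-\frac q{2\Lambda}\sigma_k .
\end{align}
Lemma \ref{lem3} and Lemma \ref{lem1}(ii), both with $p=q$, prove (i).

(ii) With $\inf F$ in place of $F^*$, the same argument gives \eqref{key} for every $k\ge0$. Apply Lemma \ref{lem3} with $K=0$.

(iii) Take $f_i(x)=-L_ix^2/2$, $h(x)=(L+\mu)x^2/2$, $\tau_k^i=\tau_i$ and $x_0=1$. Then \eqref{piag} becomes
\begin{align}\label{rec}
(1+\alpha(L+\mu))\,x_{k+1}=x_k+\alpha\sum_{i=1}^NL_ix_{k-\tau_i}.
\end{align}
The coefficients are nonnegative, and $q^k$ is a solution by \eqref{char}. The bounds $q^{k+\tau}\le x_k\le q^k$ hold for $-\tau\le k\le0$, and so for all $k$ by induction.

(iv) The upper bound is (i). If $l=0$, then $\lambda=1/\kappa$ and the lower bound is (iii). For $l>0$, consider the cone $\mathcal C=\{(u,v)\in\mathbb R^2:\sqrt l\,|v|\le\sqrt\lambda\,u\}$ and the function
\begin{align}\label{cone}
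F(u,v)=\tfrac12(\lambda u^2-lv^2)\ \text{ on }\mathcal C,\qquad F=+\infty\ \text{ elsewhere}.
\end{align}
It is nonnegative, vanishes on the boundary of $\mathcal C$, and has a nonzero gradient in the interior. So $\mathcal X$ is the boundary of $\mathcal C$, and A5 holds. A4 holds everywhere, since on $\mathcal C$
\begin{align}\label{conedist}
\dist((u,v),\mathcal X)=\frac{\sqrt\lambda\,u-\sqrt l\,|v|}{\sqrt{\lambda+l}}\le\kappa\lambda u\le\kappa\|(\lambda u,-lv)\| .
\end{align}
Take $f_i=-\frac{L_i}2\|\cdot\|^2$, the convex function $h=F+\frac L2\|\cdot\|^2$, the delays $\tau_k^i=\tau_i$, and $x_0=(1,0)$. The iterates stay on the positive $u$-axis and obey \eqref{rec} with $\mu=\lambda$. Thus $R(\alpha)\ge q(\lambda)$.

The first inequality in \eqref{ratio} follows from \eqref{time} and $\Lambda(q(\lambda))\ge\Lambda(q(\mu_0))$. The second follows from $\lambda/\mu_0=1+2\lambda\kappa-\lambda^2\kappa^2$ and $\lambda\kappa\le1/(l\kappa)$. \qed

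Let $l>0$ and $\alpha$ be fixed, with $\alpha^2\Lambda(1)^2+\alpha l<1$. As $\kappa\to\infty$ we have $q(\mu_0)\to1$, and part (iv) gives
\[
1-R(\alpha)\sim\frac{\alpha}{\big(1+\alpha\sum_iL_i(\tau_i+1)\big)\,l\kappa^2}.
\]
The theorem also shows that larger stepsizes cannot improve the order of the rate. Suppose $\tau_i=\tau$ for all $i$ and $L\kappa\ge1$. The stepsize $\alpha=1/(2L(\tau+1))$ satisfies \eqref{simple} for $\mu_0$, and gives $q(\mu_0)^{-1}-1\ge\mu_0/(4L(\tau+1))$. For every $\alpha>0$, the example in (iv) has $q(\lambda)^{-1}-1<2\mu_0/(L(\tau+1))$.

When $l\kappa$ stays bounded, a gap remains between $\mu_0$ and $\lambda$. We now show that neither is the true constant for small stepsizes. The slowest trajectories are spirals that rotate at many frequencies at once. The next lemma finds such a curve by solving the convex interpolation inequalities along it, a viewpoint taken from performance estimation \cite{THG}. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, using the real part of the Hermitian product.

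\begin{lemma}\label{lem5}
Let $\nu>\gamma$. There are a matrix $M=\mathrm{diag}(\nu+\mathrm i\omega_1,\dots,\nu+\mathrm i\omega_n)$ with real $\omega_j$ and a unit vector $y\in\mathbb C^n$ such that $\|My\|>1/\kappa$ and, with $y(s)=e^{-sM}y$,
\begin{align}\label{Gamma}
\Gamma(s,G):=\Big\langle G,\ \frac{e^{-2\nu s}-1}{2\nu}My+y-y(s)\Big\rangle+\frac l2\|y(s)-y\|^2\ge0
\end{align}
for all $s\in\mathbb R$ and all $G$ in a neighborhood of $My$.
\end{lemma}
\textit{Proof.} Choosing $M$ and $y$ amounts to choosing a finitely supported probability measure $P$ on $\mathbb R$, with mass $|y_j|^2$ at $\omega_j$. Then $\|My\|^2=\nu^2+\int\omega^2dP$. Put $\rho=\nu+l$. Expanding \eqref{Gamma} gives, for $s\ne0$,
\begin{align}\label{expand}
e^{\nu s}\,\Gamma(s,My)=(\cosh\nu s-1)\Big(\rho+\int\psi(s,\omega)\,dP(\omega)\Big),
\end{align}
where
\[
\psi(s,\omega)=\frac{\rho(1-\cos\omega s)+\omega\sin\omega s-\omega^2\nu^{-1}\sinh\nu s}{\cosh\nu s-1}.
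\]
Clearly $\psi(s,0)=0$. Since $|\omega\sin\omega s|\le\omega^2\nu^{-1}\sinh\nu|s|$, we have
\begin{align}\label{psi}
\psi(s,\omega)\ge0\quad(s<0),\qquad\psi(s,\omega)\le\frac{\rho\omega^2}{\nu^2}\quad(s>0).
\end{align}
Also $\psi$ extends continuously to $[0,\infty]\times\mathbb R$, with the values $\rho\omega^2/\nu^2$ at $s=0$ and $-\omega^2/\nu$ at $s=\infty$.

Consider first the probability measure
\[
dP_0=\frac{\nu\rho(\nu+\rho)}{\pi}\,\frac{d\omega}{(\omega^2+\nu^2)(\omega^2+\rho^2)} .
\]
Its second moment is $\nu\rho$. For $s\ge0$ its Fourier transform is
\[
K(s)=\int\cos\omega s\,dP_0=\frac{\rho e^{-\nu s}-\nu e^{-\rho s}}{\rho-\nu},
\]
read as $(1+\nu s)e^{-\nu s}$ if $\rho=\nu$. In both cases $K'+\rho K=\rho e^{-\nu s}$. Hence, for every $s>0$,
\[
\int\psi(s,\omega)\,dP_0=\frac{\rho-\rho K(s)-K'(s)-\rho\sinh\nu s}{\cosh\nu s-1}=-\rho .
\]

We now discretize $P_0$. Fix $\eta>0$. By \eqref{psi} and the finiteness of the second moment, there is $\Omega$ such that
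\[
\int_{|\omega|\le\Omega}\psi(s,\omega)\,dP_0\ge-\rho-\eta\quad(s>0),\qquad\int_{|\omega|\le\Omega}\omega^2dP_0\ge\nu\rho-\eta .
\]
The function $\psi$ is uniformly continuous on the compact set $[0,\infty]\times[-\Omega,\Omega]$. Divide $[-\Omega,\Omega]$ into short intervals and move the mass of each to one of its points. This gives a finitely supported measure $P_1$ of mass at most one, which satisfies both inequalities with $2\eta$ in place of $\eta$.

Put $\theta=\rho/(\rho+3\eta)$, and let $P$ be $\theta P_1$ with the missing mass placed at $\omega=0$. Then $\rho+\int\psi\,dP\ge\theta\eta$ for all $s\ne0$, and
\[
\|My\|^2\ge\nu^2+\theta(\nu\rho-2\eta).
\]
As $\eta\downarrow0$ the right side tends to $2\nu^2+l\nu>\kappa^{-2}$, so we can fix $\eta$ with $\|My\|>1/\kappa$.

By \eqref{expand}, $\Gamma(s,My)\ge\frac12\theta\eta(1-e^{-\nu s})^2$. The vector paired with $G$ in \eqref{Gamma} is $O(s^2)$ as $s\to0$, bounded as $s\to+\infty$, and $O(e^{-2\nu s})$ as $s\to-\infty$. Its norm is therefore at most a constant times $(1-e^{-\nu s})^2$. So \eqref{Gamma} holds for all $G$ close to $My$. \qed

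\begin{theorem}\label{thm2}
Let $\gamma=\frac14\big(\sqrt{l^2+8/\kappa^2}-l\big)$, as in \eqref{three}.
\begin{enumerate}
\item[(i)] Assume A0--A5 and $a:=\alpha(\tau+1)\max\{L,1/\kappa\}\le1/5$. Then
\[
\|x_k-x^*\|=O(p^k),\qquad|F(x_k)-F(x^*)|=O(p^{2k}),
\]
where $p=\big(1+2\alpha\gamma/(1+2a)^2\big)^{-1/2}$.
\item[(ii)] For every $\nu>\gamma$ there is a dimension $d$ with the following property. For all sufficiently small $\alpha$, some instance in $\mathbb R^d$ satisfies A0--A5 and has $\mathcal X=\{0\}$ and $\|x_k\|=e^{-\nu\alpha k}\|x_0\|>0$.
\end{enumerate}
Consequently, $R(\alpha)=1-\gamma\alpha+o(\alpha)$ as $\alpha\downarrow0$.
\end{theorem}
\textit{Proof.} (i) Put $A=2a\le2/5$ and $c=\gamma/(1+A)^2$, so that $p^{-2}=1+2\alpha c$. As $c\le1/\kappa$, we have $p^{-1}\le e^{\alpha/\kappa}$ and $\alpha\Lambda(p)\le ae^a\le A$. In particular $\beta(1)\ge\beta(p)>0$. We use the potential
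\[
U_k=\Phi_k+c\,r_k^2 .
\]
Let $k$ be large enough for Lemma \ref{lem2}. Write $v=w_k/\alpha$, $e=e_k$, $\xi=\xi_{k+1}=v+e$ and $u=x_{k+1}-\bar x_k$. Apply \eqref{weak} at $x_{k+1}$, first with $z=x_k$ and then with $z=\bar x_k$. Since $\alpha l\le A$ and $F(\bar x_k)=F^*$, this gives
\begin{align}\label{two}
\Phi_k\ge\Phi_{k+1}+\alpha\langle\xi,v\rangle-\frac{\alpha A}2\|v\|^2,\qquad\langle\xi,u\rangle\ge\Phi_{k+1}-\frac l2\|u\|^2 .
\end{align}
The second inequality and $2\langle e,u\rangle\le2Ac\|u\|^2+\|e\|^2/(2Ac)$ imply
\begin{align*}
r_k^2=\|u+\alpha v\|^2&\ge\|u\|^2+2\alpha\langle\xi-e,u\rangle\\
&\ge(1-\alpha l-2\alpha Ac)\|u\|^2+2\alpha\Phi_{k+1}-\frac{\alpha\|e\|^2}{2Ac}.
\end{align*}
The coefficient of $\|u\|^2$ is positive because $\alpha l,\alpha c\le1/5$, and $\|u\|\ge r_{k+1}$. Adding $c$ times this estimate to the first inequality in \eqref{two}, we get
\begin{align}\label{pot}
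U_k\ge(1+2\alpha c)\Phi_{k+1}+c(1-\alpha l-2\alpha Ac)\,r_{k+1}^2+\alpha B,
\end{align}
where $B=\langle\xi,v\rangle-\frac A2\|v\|^2-\frac1{2A}\|e\|^2$.

To estimate $B$, put
\[
Q=\|\xi\|^2+(1+A^{-1})\big(A^2\|v\|^2-\|e\|^2\big).
\]
From $2\langle\xi,v\rangle=\|\xi\|^2+\|v\|^2-\|e\|^2$ we get $2B=Q+(1-2A-A^2)\|v\|^2$. From $\|\xi\|^2\le(1+A)\|v\|^2+(1+A^{-1})\|e\|^2$ we get $Q\le(1+A)^2\|v\|^2$. Since $1-2A-A^2>0$ and $A\ge\alpha\Lambda(p)$,
\[
B\ge\frac Q{(1+A)^2}\ge\frac{\|\xi\|^2}{(1+A)^2}+\frac{\sigma_k}{A(1+A)},
\]
with $\sigma_k$ as in Lemma \ref{lem3}. The error bound and \eqref{three} give
\[
\frac{\|\xi\|^2}{(1+A)^2}\ge c(l+2\gamma)\,r_{k+1}^2\ge c\big(l+2(1+A)c\big)r_{k+1}^2 .
\]
Substituting into \eqref{pot}, we arrive at
\[
U_k\ge(1+2\alpha c)\,U_{k+1}+\frac{\alpha\sigma_k}{A(1+A)} .
\]
Lemma \ref{lem3} yields $\Phi_k\le U_k\le Cp^{2k}$, and Lemma \ref{lem1}(ii) proves (i).

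(ii) Take $M$ and $y$ from Lemma \ref{lem5}, and put $d=2n$ and $D=\|My\|>1/\kappa$. For small $\alpha$ define
\begin{gather*}
W=(1+\alpha l)e^{\alpha M},\qquad S=\frac1\alpha(2I-W)^{-1}(W-I)y,\\
G=S-ly,\qquad\varphi=\frac{\langle G,My\rangle}{2\nu}.
\end{gather*}
The vector $S$ is chosen so that
\begin{align}\label{orbit}
W(y+\alpha S)=y+2\alpha S .
\end{align}
As $\alpha\downarrow0$ we have $G\to My$ and $\varphi\to D^2/(2\nu)$. So we may assume that \eqref{Gamma} holds and that $\varphi>0$.

\emph{Step 1: a convex function along the spiral.} Let $Z$ be the closed set $\{y(s):s\in\mathbb R\}\cup\{0\}$. Let $H_0=(\varphi+\frac l2)\|\cdot\|^2$ on $Z$ and $H_0=+\infty$ elsewhere. Its convex hull is
\[
H(z)=\inf\Big\{\sum_j\theta_jH_0(z_j):\ z=\sum_j\theta_jz_j\ \text{is a finite convex combination}\Big\}.
\]
For a proper closed function of superlinear growth, such as $H_0$, the convex hull is proper and closed, and the infimum is attained on its domain \cite[Corollary 3.47]{RW}. A direct calculation shows that
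\[
H_0(y(s))-H_0(y)-\langle S,y(s)-y\rangle=\Gamma(s,G)\ge0 .
\]
Letting $s\to\infty$ covers the point $0$ as well. So $H_0$ has an affine minorant with slope $S$ that is exact at $y$, and therefore $S\in\partial H(y)$. The map $e^{-sM}$ preserves $Z$ and is $e^{-\nu s}$ times an isometry. Hence
\begin{align}\label{equi}
H(e^{-sM}z)=e^{-2\nu s}H(z),\qquad e^{-sM}S\in\partial H(y(s)).
\end{align}

\emph{Step 2: an error bound at every point.} Let $\zeta\in\partial H(z)$ and $\xi=\zeta-lz$. Choose an optimal combination $z=\sum_j\theta_jz_j$ with $z_j\in Z$, and put $J=(\sum_j\theta_j\|z_j\|^2)^{1/2}$. Since $\|Mz_j\|=D\|z_j\|$, we have
\[
H(z)=\Big(\varphi+\frac l2\Big)J^2,\qquad\|z\|\le J,\qquad\|Mz\|\le DJ .
\]
By \eqref{equi}, the function $s\mapsto(e^{-2\nu s}-1)H(z)-\langle\zeta,e^{-sM}z-z\rangle$ is nonnegative and vanishes at $0$. Its derivative at $0$ is then zero, that is, $\langle\zeta,Mz\rangle=2\nu H(z)$. As $\langle z,Mz\rangle=\nu\|z\|^2$, it follows that $\langle\xi,Mz\rangle\ge2\nu\varphi J^2$. Therefore
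\begin{align}\label{slope}
\|\xi\|\ge D_\alpha\|z\|,\qquad\text{where }D_\alpha:=2\nu\varphi/D\to D\ \text{ as }\alpha\downarrow0.
\end{align}

\emph{Step 3: the instance.} Set
\[
h(x)=\min_z\Big\{H(z)+\frac{\|x-z\|^2}{2\alpha}\Big\},\qquad f_i(x)=-\frac{lL_i}{2L}\|x\|^2 .
\]
The function $h$ is finite, convex and differentiable, and $F=h-\frac l2\|\cdot\|^2$. So A1 and A2 hold. From $H\ge(\varphi+\frac l2)\|\cdot\|^2$ we get
\[
h(x)\ge\frac{\varphi+l/2}{1+\alpha(2\varphi+l)}\|x\|^2,
\]
so $F\ge0=F(0)$ for small $\alpha$.

Every $x$ has the form $z+\alpha\zeta$ with $\zeta\in\partial H(z)$, and for any such representation $\nabla h(x)=\zeta$. With $\xi=\zeta-lz$,
\[
x=(1+\alpha l)z+\alpha\xi,\qquad\nabla F(x)=(1-\alpha l)\xi-\alpha l^2z .
\]
By \eqref{slope},
\[
\|x\|\le\Big(\frac{1+\alpha l}{D_\alpha}+\alpha\Big)\|\xi\|,\qquad\|\nabla F(x)\|\ge\Big(1-\alpha l-\frac{\alpha l^2}{D_\alpha}\Big)\|\xi\| .
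\]
Since $D>1/\kappa$, for small $\alpha$ we have $\|x\|\le\kappa\|\nabla F(x)\|$ on all of $\mathbb R^d$. Thus $\mathcal X=\{0\}$, and A0, A4 and A5 hold.

\emph{Step 4: the iterates.} Put $x_k=e^{-k\alpha M}(y+\alpha S)$, which is nonzero for small $\alpha$. By \eqref{equi}, $\nabla h(x_k)=e^{-k\alpha M}S$. Then \eqref{orbit} gives
\[
x_k-\alpha\nabla f(x_k)=e^{-(k+1)\alpha M}W(y+\alpha S)=x_{k+1}+\alpha\nabla h(x_{k+1}).
\]
So $\{x_k\}$ is the sequence \eqref{piag} with all delays zero, and $\|x_k\|=e^{-\nu\alpha k}\|x_0\|$. This proves (ii).

For small $\alpha$ we now have $e^{-\nu\alpha}\le R(\alpha)\le p=1-\gamma\alpha+O(\alpha^2)$. As $\nu>\gamma$ is arbitrary, the last assertion follows. \qed

The ratio $\gamma/\mu_0=1+2\gamma\kappa-2\gamma^2\kappa^2$ lies in $(1,3/2]$ and equals $\sqrt2$ when $l=0$. So the passage from A4 to PL$(\mu_0)$ always loses part of the rate. We finish by showing that $\gamma$ is also asymptotically sharp in terms of the constant $c_0$.

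\begin{corollary}\label{cor}
Let $R_0(\alpha)$ be the worst-case factor over the problems satisfying the assumptions of \cite{PZZ}, with given $L_i$, $\tau$ and $l=\sum_il_i\le L$, and with the constant $c_0\ge2$ in \eqref{peb}. Let $\gamma$ correspond to $\kappa=c_0/L$. Then, for an absolute constant $C$,
\[
\gamma\le\liminf_{\alpha\downarrow0}\frac{1-R_0(\alpha)}\alpha\le\limsup_{\alpha\downarrow0}\frac{1-R_0(\alpha)}\alpha\le\big(1+Cc_0^{-2/3}\big)\gamma .
\]
\end{corollary}
\textit{Proof.} The first inequality holds because $R_0\le R$. For the last we give two examples. In both, $l_i=lL_i/L$ and $h$ is subdifferentiable on its whole domain, as \cite{PZZ} requires.

Suppose $l/L\ge c_0^{-2/3}$. Split \eqref{cone} into $f_i=\frac{L_i}{2L}(\lambda u^2-lv^2)$ and the indicator function $h$ of $\mathcal C$; note that $\lambda\le L$. Let $x\in\mathcal C$. If $x-\nabla f(x)/L\in\mathcal C$, then \eqref{peb} follows from \eqref{conedist}. Otherwise $x^+\in\mathcal X$, and \eqref{peb} holds because $c_0\ge1$. Without delays, $x_k=((1-\alpha\lambda)^k,0)$ for small $\alpha$. Finally,
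\[
\frac\lambda\gamma=\frac{2\gamma+l}{\lambda+l}\le1+\frac\gamma l\le1+\frac1{(l\kappa)^2}\le1+c_0^{-2/3}.
\]

Suppose $l/L<c_0^{-2/3}$. Use the instances of Theorem \ref{thm2}(ii) for $\kappa'=(c_0-1)/(L+l)$. They have $L_f=l$, so they satisfy \eqref{peb} by \eqref{converse}. The corresponding constant $\gamma'$ exceeds $\gamma$, so \eqref{three} gives
\[
\frac{\gamma'}\gamma\le\Big(\frac\kappa{\kappa'}\Big)^2\le\Big(\frac{1+c_0^{-2/3}}{1-1/c_0}\Big)^2\le1+Cc_0^{-2/3}.
\]
\qed

\section{Conclusion}
Under an error bound with constant $\kappa$, the worst-case factor of nonconvex PIAG is $1-\gamma\alpha+o(\alpha)$ with $2\gamma^2+l\gamma=\kappa^{-2}$. This answers the question of the tight rate raised in \cite{PZZ} for small stepsizes. Under a PL inequality, the factor is exactly the root of \eqref{char} throughout the range \eqref{step}, for every choice of the delay bounds.

Three questions remain. When $\alpha$ and $\kappa$ are both fixed, we know $R(\alpha)^{-1}-1$ only up to the factor in \eqref{ratio}, which is at most $2$. We do not know the largest stepsize for which \eqref{char} is exact. Finally, the dimension of the spiral depends on $\nu$, and the worst case in a prescribed dimension is not determined.

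\end{document}
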